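# The Price of Information Loss in Probability Distribution Learning: Sharp Risk Bounds for Fenchel–Young Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability distribution (PD) learning framework bounds the optimal fitting error by the generalized mutual information β between features and labels, and it controls generalization through the number M of distinct model outputs. We determine, up to constant factors, how far M outputs can improve the first bound. Suppose there are k ≥ 3 labels and the generator of the Fenchel–Young loss is extended convex of order p and extended smooth of order r < p. Put $u=M\beta^{(k-2)(1/r-1/p)/2}$. In the worst case, the best model recovers a fraction of order $u^{2p/(2p+k-2)}$ of the information when u ≤ 1, and misses a fraction of order $u^{-2/(k-1)}$ when u ≥ 1. One fixed generator, quadratic outside an arbitrarily small ball, attains both rates for all small β and all M ≥ 2. Polynomially many outputs in 1/β can therefore be necessary even to halve the bound. In contrast, for every regular loss that is convex in the predicted distribution, the required number has order log(1/β).

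## I. Introduction

While discarding information is widely believed to help a model generalize, its cost in fitting ability is less well understood. How much of its input can a model discard before it stops outperforming a constant prediction? Does the answer depend only on the mutual information in the data, or also on the loss?

The PD learning framework of Qi, Gong and Li [1] makes these questions precise. Proposition 6 of [1] bounds the optimal fitting error by the generalized mutual information β, and the authors infer that smaller information calls for simpler models. Proposition 7 of [1] gives a generalization bound that improves as the number M of distinct outputs decreases. The first result is proved with a constant predictor, so it concerns M = 1. The trade-off between the two results is left open.

We find this trade-off. It is governed by the orders of extended convexity and smoothness, which [1] introduced to study optimization. Our contributions are the following.

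- We improve the risk bound for every M ≥ 2, with explicit exponents in the two orders (Proposition 1).
- We construct a single loss for which the improved bound is sharp for every M and every small β (Proposition 2).
- We prove that convexity of the loss in the prediction replaces the polynomial law by a logarithmic one, which is sharp for each such loss (Proposition 3).

**Organization.** Section II discusses earlier work, and Section III fixes notation. Section IV formulates the problem. Sections V and VI state the polynomial and logarithmic laws. Section VII draws consequences, and Section VIII concludes. Proofs are collected in the Appendix.

## II. Related work

Fenchel–Young losses were developed in [2], and the framework of [1] is extended in [3]. Generalized mutual information is the Bregman information of [4]. The work closest to ours falls into four categories.

*Information distillation.* Bhatt, Nazer, Ordentlich and Polyanskiy [5] posed our question for Shannon information. For two labels they showed that order log(1/β) outputs are necessary and sufficient to keep a fixed fraction. For k labels they obtained $O(\log^{k-1}(1/\beta))$, and conjectured that this is necessary for fractions near one. We borrow their decomposition into level sets, their dilution and cell-selection arguments, and their idea of spreading information over many scales.

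*Additive quantization bounds.* The worst-case Shannon loss has order $M^{-2/(k-1)}$ [6], [7]. For a fixed distribution and a twice differentiable generator, asymptotics as M → ∞ are given in [8]. These results do not determine the dependence on β.

*Convex approximation.* Our first covering lemma is an anisotropic form of the construction of Dudley [9] and Bronshtein–Ivanov [10], written with Minty's parametrization [11]. Shape-sensitive refinements of that construction appear in [12]. Halman and Nannicini [13] showed that bivariate convex functions need not have polylogarithmic-size pointwise approximations with small relative error. Their obstruction is related to ours, but concerns a family of functions on growing domains. We use one fixed function of prescribed regularity and obtain matching exponents.

*Convex proper losses.* The differential criterion for convexity of a Bregman divergence in its second argument is due to Bauschke and Borwein [14]. Reid and Williamson [15] derived the resulting curvature bounds for two labels. We use the multiclass form of these bounds.

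To our knowledge, the trade-off for general Fenchel–Young losses has not been determined before.

## III. Preliminaries

### A. Notation

*1.* There are k labels, and d = k − 1. The probability simplex is Δ and its relative interior is Δ°. Balls and derivatives are taken in the affine hull of Δ, which we identify isometrically with $\mathbb R^d$. The Euclidean norm is |·|. The set U consists of the points of this hull within distance 1 of Δ.

*2.* A *generator* is $\Phi=\Omega+I_\Delta$, where Ω is continuous and convex on Δ and differentiable on Δ°, and $I_\Delta$ is 0 on Δ and +∞ elsewhere. Its Fenchel–Young loss is
$$d_\Phi(\mu,\theta)=\Phi(\mu)+\Phi^*(\theta)-\langle\mu,\theta\rangle\ge0,\qquad \theta\in\mathbb R^k .$$

*3.* The Bregman divergence and the midpoint gap are
$$S(\mu,\nu)=\Omega(\mu)-\Omega(\nu)-\langle\nabla\Omega(\nu),\mu-\nu\rangle,\qquad J(\mu,\nu)=\tfrac{\Omega(\mu)+\Omega(\nu)}2-\Omega\big(\tfrac{\mu+\nu}2\big).$$
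We write $S_g$ for the Bregman divergence of another function g.

*4.* Positive constants c and C may change from line to line. They never depend on the data, on β, on M or on the accuracy δ. The symbol ≍ means equality up to such constants.

### B. Lemmas

We use two standard facts.

**Lemma 1.**

1. For p ≥ 2, $\langle |z|^{p-2}z-|z'|^{p-2}z',\,z-z'\rangle\ge2^{2-p}|z-z'|^p$ [16].
2. For 0 < ε ≤ 2, the unit sphere of $\mathbb R^d$ has an ε-separated subset F = −F with $|F|\ge c\,\epsilon^{-(d-1)}$. For 0 < ε ≤ 1, the annulus $\{3/4\le|z|\le1\}$ has one with $|F|\ge c\,\epsilon^{-d}$.

The second fact follows by comparing volumes, since a maximal symmetric separated set is an ε-net.

### C. Setting and basics

Let q be the law of (X, Y), where X takes values in an arbitrary finite set 𝒳. Write
$$V=q_{\mathcal Y|X},\qquad \pi=\mathbb EV,\qquad Z=V-\pi,\qquad \beta(q)=\mathrm{Ent}_\Phi(q_{\mathcal Y|X})=\mathbb E\Phi(V)-\Phi(\pi).$$
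When π ∈ Δ°, put $g(z)=S(\pi+z,\pi)$, so that $\beta(q)=\mathbb Eg(Z)$. Every finitely supported random point of Δ arises as V for some q.

By [1, Proposition 2], the risk of a model $f:\mathcal X\to\mathbb R^k$ equals a term independent of f plus the fitting error $\mathbb E\,d_\Phi(V,f(X))$.

## IV. Framework of PD learning with information loss

### A. Problem formulation

The information loss of f is defined in [1] as $\zeta=|\mathcal X|-|f(\mathcal X)|$. A lower bound on ζ is thus an upper bound on the number of outputs.

**Definition 1.** The *residual error* and the *recovered information* with M outputs are
$$\mathcal E_M(q)=\inf_{|f(\mathcal X)|\le M}\mathbb E\,d_\Phi(V,f(X)),\qquad \mathcal K_M(q)=\beta(q)-\mathcal E_M(q).$$

The risk bound of [1] reads $\mathcal E_M\le\mathcal E_1=\beta$. The infimum ranges over all maps, so lower bounds on $\mathcal E_M$ apply to every architecture and training method. For a set A ⊂ 𝒳 of positive probability, called a *cell*, write $z_A=\mathbb E[Z\mid A]$.

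**Lemma 2.** Let π ∈ Δ°.

1. $\mathcal K_M$ is the maximum of $\sum_A\Pr(A)g(z_A)$ over partitions into at most M cells. Also, $\mathcal E_M\le\mathbb E\,S(V,\nu(X))$ for every map ν: 𝒳 → Δ° with at most M values.
2. For disjoint cells $A_1,\dots,A_N$,
$$\mathcal K_M\ge\min\{1,(M-1)/N\}\sum_i\Pr(A_i)g(z_{A_i}).$$
3. Let $x_1,\dots,x_n$ be distinct inputs with conditional distributions $\mu_i$, where n ≥ 2M. Suppose that numbers $s_i>0$ satisfy $J(\mu_i,\mu_j)\ge\max\{s_i,s_j\}$ for i ≠ j, and $\Pr(x_i)s_i\ge\omega/n$ for all i. Then $\mathcal E_M\ge\omega/2$.
4. If $0<\beta\le\beta(q)$, there is q′ with $\beta(q')=\beta$ and $\mathcal E_M(q')/\beta\ge\mathcal E_M(q)/\beta(q)$.

See Appendix A for the proof.

### B. Definitions of the two classes of losses

**Definition 2.** Let 1 < r ≤ 2 ≤ p < ∞. A generator has *orders (p, r)* if Ω is continuously differentiable near U and, for some $c_\psi,c_\Psi>0$,
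$$c_\psi|\mu-\nu|^p\le S(\mu,\nu)\le c_\Psi|\mu-\nu|^r\qquad(\mu,\nu\in U).$$

These are the $\mathcal H(\psi)$-convexity and $\mathcal H(\Psi)$-smoothness of [1], imposed on Ω in a neighborhood of the simplex. The neighborhood is used only for the gradient bound (2) below.

**Definition 3.** A generator is *prediction-convex* if Ω is $C^3$ on Δ° with positive definite Hessian H, and $\nu\mapsto S(\mu,\nu)$ is convex on Δ° for every μ ∈ Δ.

Examples are the negative Shannon entropy and the Tsallis generators $\sum_i\mu_i^\alpha/(\alpha(\alpha-1))$ with 1 < α ≤ 2. For these, the second derivative of S in $\nu_i$ is $\nu_i^{\alpha-3}[(\alpha-1)\nu_i+(2-\alpha)\mu_i]\ge0$, where α = 1 gives the Shannon case.

## V. Risk bounds under extended convexity and smoothness

Throughout this section, k ≥ 3 and r < p. Set
$$a=\frac{k-2}{2}\Big(\frac1r-\frac1p\Big),\qquad \kappa=\frac{2p}{2p+k-2}.$$

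### A. The improved bound

When the two orders differ, a level set of g can be both wide and steep. The next lemma measures the cost of covering such a set.

**Lemma 3 (Covering a steep shell).** Let d ≥ 2, and let g be convex and differentiable on a convex subset of $\mathbb R^d$ containing 0, with g(0) = 0. Let A be a set on which
$$t/2<g(z)\le t,\qquad |z|\le R,\qquad |\nabla g(z)|\le G.$$
For 0 < δ ≤ 1, A can be split into at most $C_d\,\delta^{-d/2}(RG/t)^{(d-1)/2}$ pieces such that $S_g(z,z')\le\delta t$ whenever z and z′ lie in the same piece.

See Appendix B for the proof. An isotropic grid would give the exponent d/2 on RG/t, which is too large for a sharp result.

**Proposition 1 (Improved risk bound).** Let Φ have orders (p, r). For every q with β = β(q) > 0 and every M ≥ 2, with $u=M\beta^a$,
$$\mathcal K_M(q)\ge c\,\beta\min\{1,u\}^{\kappa},\qquad \mathcal E_M(q)\le C\beta\,u^{-2/(k-1)}.$$
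The constants depend only on $k,p,r,c_\psi,c_\Psi$.

See Appendix C for the proof.

### B. A loss that attains the bound

**Proposition 2 (Matching lower bound).** There are a generator Φ of orders (p, r) and $\beta_0>0$ with the following property. For every $0<\beta\le\beta_0$ and M ≥ 2, with $u=M\beta^a$:

1. If u ≤ 1, some q with β(q) = β has $\mathcal K_M(q)\le C\beta u^{\kappa}$.
2. If u ≥ 1, some q with β(q) = β has $\mathcal E_M(q)\ge c\,\beta u^{-2/(k-1)}$.

The function Ω can be chosen equal to $\frac12|\mu|^2$ outside any prescribed ball in Δ°.

See Appendix D for the proof. The generator is a quadratic with a sequence of small basins cut into it. Each basin has a floor as flat as order p allows and a wall as steep as order r allows. The conditional distributions lie on the wall. In the first case, merging any of them moves their mean onto the floor, where almost no information remains.

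In particular, with $M=o(\beta^{-a})$ outputs, the worst-case residual error is (1 − o(1))β. In this range the bound of [1] cannot be improved even in its leading constant.

## VI. Risk bounds for losses convex in the prediction

Every Fenchel–Young loss is convex in the model output θ. Definition 1 of [1] also asks for convexity in the predicted distribution, but the risk and generalization bounds of [1] do not use this property. We show that it changes the trade-off.

**Lemma 4 (Covering a sublevel set).** Let Φ be prediction-convex. Let D ⊂ Δ be a compact convex set meeting Δ°, and suppose that $0\le\Omega-\ell\le t$ on D for some affine ℓ and t > 0. For 0 < δ ≤ 1, there are at most $C_k\delta^{-d/2}$ points ν ∈ Δ° such that every μ ∈ D ∩ Δ° satisfies S(μ, ν) ≤ δt for one of them.

See Appendix E for the proof. The constant does not depend on Φ or on the shape of D.

**Proposition 3 (Logarithmic law).** Let k ≥ 2, and let Φ be prediction-convex, scaled so that $\max_\Delta\Phi-\min_\Delta\Phi\le1$. For M ≥ 2 and 0 < β ≤ 1, put Λ = 1 + ln(1/β) and u = M/Λ.

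1. Every q with β(q) = β satisfies
$$\mathcal K_M(q)\ge c\,\beta\min\{1,u\},\qquad \mathcal E_M(q)\le C\beta u^{-2/(k-1)},$$
with constants depending only on k.
2. Let $\beta\le\beta_0(\Phi)$. If u ≤ 1, some q with β(q) = β has $\mathcal K_M(q)\le C\beta u$. If u ≥ 1, some such q has $\mathcal E_M(q)\ge c\,\beta u^{-2/(k-1)}$. Here the constants may depend on Φ.

See Appendix F for the proof. Shannon entropy is one member of this class, so the power k − 1 of the logarithm conjectured in [5] is not needed.

## VII. Implications for capacity and generalization

Let $N_\Phi(\beta,\delta)$ be the least M such that $\mathcal E_M(q)\le\delta\beta$ for all q with β(q) = β.

**Corollary 1.** For small β and all 0 < δ ≤ 1/2,
$$N_\Phi(\beta,\delta)\asymp\begin{cases}\delta^{-(k-1)/2}\,\beta^{-a}&\text{for the generator of Proposition 2,}\\ \delta^{-(k-1)/2}\,\ln(1/\beta)&\text{for every prediction-convex generator.}\end{cases}$$
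The first expression is an upper bound, up to a constant, for every generator of orders (p, r).

See Appendix G for the proof. We draw three conclusions.

*1. Mutual information alone does not determine the required number of outputs.* Take ten labels, r = 2 and p = 4, so that a = 1 and κ = 1/2. Halving the error can require order 1/β outputs, and fewer outputs may recover only a fraction of order $\sqrt{M\beta}$. The quadratic generator, which differs only inside a small ball, needs order ln(1/β).

*2. Whether small information makes fitting easier depends on how error is measured.* For an absolute error ε ≤ β/2, the worst-case count is $\varepsilon^{-(k-1)/2}\beta^{(k-1)/2-a}$. This decreases as β decreases, which makes the interpretation in [1] quantitative. For a fixed relative error, the count increases as β decreases.

*3. The generalization benefit of information loss is limited.* Proposition 7 of [1] controls deviations of size at least $\gamma\sqrt{5Mk/n}$, where n is the sample size and γ is the largest loss. On the worst-case data for Proposition 2, any model recovering half the information has $M\ge c\beta^{-a}$. The threshold then falls below β only if $n\ge c\gamma^2\beta^{-2-a}$. This is a limit of that particular bound, not a lower bound on sample complexity.

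## VIII. Conclusion

We have determined the worst-case cost of information loss in PD learning, up to constants for each fixed number of labels. Under extended convexity and smoothness, the required number of outputs is polynomial in 1/β, with an exponent set by the gap between the two orders. One loss attains the whole trade-off. For regular losses convex in the prediction, the number is logarithmic. We have not optimized the dependence of the constants on k.

## Appendix for Proofs

### A. Proof of Lemma 2

*Conclusion 1.* Let $\mu_A=\pi+z_A$. Since $\Phi^{**}=\Phi$,
$$\inf_\theta\mathbb E[d_\Phi(V,\theta)\mid A]=\mathbb E[\Phi(V)\mid A]-\Phi(\mu_A).\tag{1}$$
Sum over the cells and use $\sum_A\Pr(A)z_A=0$ to obtain the formula for $\mathcal K_M$. The quantity $\mathbb E[S(V,\nu)\mid A]$ exceeds (1) by $S(\mu_A,\nu)\ge0$, which gives the bound on $\mathcal E_M$.

*Conclusion 2.* Keep the min{N, M − 1} cells with the largest contributions and merge all other inputs. The merged cell contributes a nonnegative amount.

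*Conclusion 3.* For every θ and i ≠ j,
$$d_\Phi(\mu_i,\theta)+d_\Phi(\mu_j,\theta)=2J(\mu_i,\mu_j)+2d_\Phi\big(\tfrac{\mu_i+\mu_j}2,\theta\big)\ge s_i+s_j .$$
Thus each output has $d_\Phi(\mu_i,\theta)<s_i$ for at most one i. At least n − M ≥ n/2 inputs therefore contribute at least ω/n each.

*Conclusion 4.* Let λ = β/β(q). Multiply all input probabilities by λ, and add an input of probability 1 − λ with conditional distribution π. The information becomes β, and the residual error is at least $\lambda\mathcal E_M(q)$. ∎

By (1), β(q) and $\mathcal E_M(q)$ depend continuously on the finitely many values of V. When proving bounds for all q, we may therefore assume V ∈ Δ°.

### B. Proof of Lemma 3

Rescale so that R = t = 1. The gradient bound becomes Γ = RG/t. Convexity gives $\langle\nabla g(z),z\rangle\ge g(z)>1/2$ on A. Hence $\sigma(z):=\|\nabla g(z)\|_\infty$ lies in $[1/(2\sqrt d),\Gamma]$.

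Classify the points of A by an index i attaining this norm, by the sign of $\partial_ig$, and by the power of two λ with λ ≤ σ < 2λ. Fix one class and put v = ∇g/σ. The coordinate $v_i=\pm1$ is constant on the class. For two of its points, with primes denoting values at z′,
$$\frac{S_g(z',z)}{\sigma}+\frac{S_g(z,z')}{\sigma'}=\sum_{j\ne i}(z_j-z_j')(v_j-v_j')+(g-g')\Big(\frac1{\sigma'}-\frac1\sigma\Big).$$
Define a map W into $\mathbb R^d$ by
$$W_j=z_j+v_j\quad(j\ne i),\qquad W_i=\frac g{\sqrt\lambda}-\frac{\sqrt\lambda}{\sigma}.$$
Apply $xy\le(x+y)^2/4$ to each product, writing the last one with factors $(g-g')/\sqrt\lambda$ and $\sqrt\lambda(1/\sigma'-1/\sigma)$. The right side is then at most $|W-W'|^2/4$. Both terms on the left are nonnegative, so
$$S_g(z,z')\le\tfrac\lambda2|W-W'|^2 .$$

Split the class according to the cube of side $\sqrt{\delta/(d\lambda)}$ that contains W. On each piece, $S_g\le\delta$. We have $|W_j|\le2$ for j ≠ i, $|W_i|\le1/\sqrt\lambda$, and $\lambda\ge1/(4\sqrt d)$. The number of pieces in the class is therefore at most
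$$C_d(\lambda/\delta)^{(d-1)/2}\delta^{-1/2}.$$
Sum over the 2d choices of index and sign and over the powers of two λ ≤ Γ. The latter sum is geometric because d ≥ 2. ∎

### C. Proof of Proposition 1

Let π + z ∈ Δ with z ≠ 0. Then $0<g(z)\le2c_\Psi$, so $\tau=(g(z)/(2c_\Psi))^{1/r}\le1$. A step of length τ against the gradient stays in U, where g ≥ 0. Hence $0\le g(z)-\tau|\nabla g(z)|+c_\Psi\tau^r$, as in [1, Proposition 3]. Together with extended convexity, this gives
$$|z|\le Cg(z)^{1/p},\qquad|\nabla g(z)|\le Cg(z)^{1-1/r}.\tag{2}$$

For $t=2^j\beta$ with $j\in\mathbb Z$, call $\{z:\pi+z\in\Delta^\circ,\ t/2<g(z)\le t\}$ the *shell at level t*. Apply Lemma 3 with (2) and choose one center in each piece. For any 0 < δ′ ≤ 1, the shell is then approximated within divergence δ′t by at most
$$C\,\delta'^{-d/2}\,t^{-a}\tag{3}$$
centers.

*Residual error.* Fix 0 < δ ≤ 1 and assign centers as follows.

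- On shells with t ≥ β, take δ′ = δ. The error is at most 2δg(z).
- On shells with δβ < t < β, take δ′ = δβ/t. The error is at most δβ.
- All remaining points have g(z) ≤ δβ and receive the center π.

The expected error is at most 3δβ. Since 0 < a < d/2 and $\beta\le2c_\Psi$, the number of centers is at most
$$1+C\sum_{t\ge\beta}\delta^{-d/2}t^{-a}+C\sum_{t<\beta}\Big(\frac t{\delta\beta}\Big)^{d/2}t^{-a}\le C_1\delta^{-d/2}\beta^{-a}.\tag{4}$$
If $u\ge C_1$, take $\delta=(C_1/u)^{2/d}$ and apply Lemma 2(1). Otherwise use $\mathcal E_M\le\beta$. In both cases $\mathcal E_M\le C\beta u^{-2/d}$.

*Recovered information.* Put
$$\eta=\min\{1,u\}^\kappa,\qquad\rho_0=(\eta\beta)^{1/p},\qquad s=(p+r)/2 .$$
Since $1/\kappa=1+(d-1)/(2p)$,
$$\min\{1,u\}\,\eta^{-(d-1)/(2p)}=\eta.\tag{5}$$
Inputs with g(Z) > β/2 contribute at least β/2 to $\mathbb Eg(Z)$. Call such an input *far* if $g(Z)\le\beta(|Z|/\rho_0)^s$, and *near* otherwise. One of the two groups contributes at least β/4.

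Suppose that the far group does. Let $T=\sup_{\rho>0}\rho^p\Pr(|Z|\ge\rho)$. Far inputs have $|Z|\ge\rho_0/2$. Since s < p, a dyadic decomposition gives
$$\frac\beta4\le\beta\rho_0^{-s}\sum_{j\ge0}(2^j\rho_0)^s\,T\,(2^{j-1}\rho_0)^{-p}\le C\beta T\rho_0^{-p}.$$
Thus T ≥ cηβ. For any ρ, one of the 2d events $A=\{\pm Z_i\ge\rho/\sqrt d\}$ has probability at least $\Pr(|Z|\ge\rho)/(2d)$. When this probability is positive, $|z_A|\ge\rho/\sqrt d$, and so $g(z_A)\ge c\rho^p$. Lemma 2(2) with N = 1 gives $\mathcal K_M\ge cT\ge c\eta\beta$.

Suppose instead that the near group contributes at least β/4. Near points in the shell at level t ≥ β satisfy $|z|\le\rho_0(t/\beta)^{1/s}$. Apply Lemma 3 to them with this radius and δ = 1/4. Since s > r, the total number of pieces is
$$N\le C\sum_{t\ge\beta}\big(\rho_0(t/\beta)^{1/s}t^{-1/r}\big)^{(d-1)/2}\le C\eta^{(d-1)/(2p)}\beta^{-a}.$$
For a piece A and a point z′ in it, the tangent plane at z′ gives
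$$g(z_A)\ge\mathbb E[g(Z)-S_g(Z,z')\mid A]\ge\tfrac12\mathbb E[g(Z)\mid A].$$
Lemma 2(2) and (5) now yield $\mathcal K_M\ge\frac\beta8\min\{1,(M-1)/N\}\ge c\eta\beta$. ∎

### D. Proof of Proposition 2

*Step 1: one basin.* Let R be a power of two so small that $T_R:=4R^{r-1}\le1/2$. Note that $T_R\ge4R$. Define
$$b(\rho)=\tfrac12\rho^{p-1}+2\min\{(\rho-R)_+,R\}^{r-1},\qquad
\varphi_R'(\rho)=\begin{cases}b(\rho),&0\le\rho\le2R,\\ \max\{\rho,b(\rho)\},&2R\le\rho\le T_R,\\ \rho,&\rho\ge T_R.\end{cases}$$
This is continuous because b(2R) ≥ 2R and $b(T_R)\le T_R$. Choose the antiderivative with $\varphi_R(\rho)=\rho^2/2$ for $\rho\ge T_R$, and set
$$\chi_R(z)=\varphi_R(|z|)-|z|^2/2 .$$
Then $\chi_R$ is $C^1$, vanishes for $|z|\ge T_R$, and satisfies $|\nabla\chi_R|\le T_R$.

The function $n(\rho)=\varphi_R'(\rho)-\rho$ vanishes at 0 and is (r − 1)-Hölder uniformly in R. Since $\nabla\chi_R(z)=n(|z|)z/|z|$, for |z| ≥ |z′| > 0 we get
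$$|\nabla\chi_R(z)-\nabla\chi_R(z')|\le C|z-z'|^{r-1}+C|z'|^{r-1}\min\Big\{1,\frac{|z-z'|}{|z'|}\Big\}\le C|z-z'|^{r-1}.\tag{6}$$

On $[0,T_R]$, the function $\varphi_R'(\rho)-\rho^{p-1}/2$ is nonnegative and nondecreasing. Here we use $(p-1)\rho^{p-2}\le2$ for ρ ≤ 1/2. Hence $\varphi_R(|z|)-|z|^p/(2p)$ is convex on the ball of radius $T_R$. By Lemma 1(1), along any segment of length ℓ in that ball, the directional derivative of $\varphi_R(|z|)$ increases by at least $2^{1-p}\ell^{p-1}$.

*Step 2: the generator.* Since r > 1, the radii $T_R$ are summable over $R=2^{-j}$. For a large $j_0$ and all $j\ge j_0$, choose centers $\pi_R$ such that the balls $B(\pi_R,2T_R)$ are disjoint and lie in the prescribed ball. Write $B_R=B(\pi_R,T_R)$ and define
$$\Omega(\mu)=\tfrac12|\mu|^2+\sum_R\chi_R(\mu-\pi_R).$$
The series and its gradient converge uniformly, so Ω is $C^1$. At most two summands affect any pair of points. Thus (6) shows that ∇Ω is (r − 1)-Hölder on U, and integration gives $S(\mu,\nu)\le C|\mu-\nu|^r$.

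For the lower bound, take a segment in U of length ℓ ≤ 4. Let $\ell_R$ be its length in $B_R$, and let $\ell_0=\ell-\sum_R\ell_R$. Along the segment, the directional derivative of Ω increases by at least
$$\ell_0+2^{1-p}\sum_R\ell_R^{p-1}.$$
If the segment meets at most one ball, then $\ell_0$ or one $\ell_R$ is at least ℓ/2. If it meets two or more, it crosses the annulus $B(\pi_R,2T_R)\setminus B_R$ of each ball it meets. Each crossing has length at least $T_R\ge\ell_R/2$, so $\ell_0\ge\ell/3$. In all cases the increase is at least $c\ell^{p-1}$. Integration gives $S(\mu,\nu)\ge c|\mu-\nu|^p$, so Φ has orders (p, r).

For data with mean $\pi=\pi_R$ and for |z| ≤ 2R,
$$g(z)=\frac{|z|^p}{2p}+h(|z|),\qquad h(\rho)=\frac2r(\rho-R)_+^r.\tag{7}$$

*Step 3: choice of basin.* Put $\eta=\min\{1,u\}^\kappa$ and $w=\beta^{1/r}$. Let R be the power of two in $[(\eta\beta)^{1/p},2(\eta\beta)^{1/p})$. For small β, this basin exists. Since $\eta\ge\beta^{a\kappa}$, we have $R/w\ge\beta^{-\kappa(1/r-1/p)}$. Hence w ≤ R/2 for small β, uniformly in M. Moreover,
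$$(R/w)^{(d-1)/2}\ge\eta^{(d-1)/(2p)}\beta^{-a}.\tag{8}$$

*Step 4: the case u ≤ 1.* Take a symmetric set F on the unit sphere from Lemma 1(2), with $\epsilon^2=8w/R$. Let Z be uniform on (R + w)F. Then $\mathbb EZ=0$ and $\beta(q)\ge h(R+w)\ge\beta$.

If a cell contains n ≥ 2 directions with mean $\bar e$, then
$$2(1-|\bar e|^2)=n^{-2}\sum_{e,e'}|e-e'|^2\ge\epsilon^2/2=4w/R .$$
Thus $|\bar e|\le1-w/R$, and so $|z_A|\le R$. Only singleton cells receive a contribution from h in (7), and there are at most M of them. By Lemma 2(1), (8) and (5),
$$\mathcal K_M\le(2R)^p+\frac{2Mw^r}{|F|}\le C\eta\beta+C\beta u\,\eta^{-(d-1)/(2p)}\le C\eta\beta .$$
Lemma 2(4) makes the information exactly β without increasing the recovered fraction.

*Step 5: the case u ≥ 1.* Now η = 1. For an integer m ≥ 1, take F on the unit sphere with $\epsilon=\sqrt{w/R}/m$. Let Z be uniform on the points
$$(R+w+iw/m)\,e,\qquad0\le i<m,\quad e\in F.$$
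Then $\mathbb EZ=0$, and (7) gives β ≤ β(q) ≤ Cβ. By (8) there are at least $cm^d\beta^{-a}$ points. We can therefore choose $m\le Cu^{1/d}$ so that there are at least 2M.

Take distinct points ρe and ρ′e′. Let $\bar z$ be their midpoint and let $\bar\rho=(\rho+\rho')/2$. Dropping the convex first term in (7) gives
$$J\ge\Big[\frac{h(\rho)+h(\rho')}2-h(\bar\rho)\Big]+\big[h(\bar\rho)-h(|\bar z|)\big],$$
and both brackets are nonnegative.

If ρ ≠ ρ′, the first bracket is at least $cw^r/m^2$, because $h''\ge cw^{r-2}$ on [R + w, R + 2w]. If e ≠ e′, then
$$\bar\rho-|\bar z|=\frac{\rho\rho'|e-e'|^2}{4(\bar\rho+|\bar z|)}\ge\frac{w}{16m^2}.$$
Since $\bar\rho\ge R+w$ and $h'\ge cw^{r-1}$ beyond R + w/2, the second bracket is then at least $cw^r/m^2$.

Thus $J\ge c\beta/m^2$ for every pair. Lemma 2(3) gives $\mathcal E_M\ge c\beta u^{-2/d}$, and Lemma 2(4) completes the proof. ∎

### E. Proof of Lemma 4

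In this proof, coordinates and inequalities between vectors refer to the k label probabilities. Write $|v|_\nu^2=v^\top H(\nu)v$.

*Step 1: comparison of Hessians.* The Hessian of $\nu\mapsto S(\mu,\nu)$ is $H(\nu)-\mathrm DH(\nu)[\mu-\nu]$, and it is positive semidefinite. Along $\nu_s=(1-s)\nu+s\mu$, this says that $(1-s)H(\nu_s)$ is nonincreasing. Every ν′ ≥ λν with 0 < λ < 1 has the form λν + (1 − λ)μ with μ ∈ Δ. Therefore
$$\nu'\ge\lambda\nu\quad\Longrightarrow\quad H(\nu')\preceq H(\nu)/\lambda.\tag{9}$$
Taylor's formula also gives
$$S(\mu,\nu)=\int_0^1(1-s)|\mu-\nu|_{\nu_s}^2\,ds\le|\mu-\nu|_\nu^2.\tag{10}$$

*Step 2: a center for D.* For each coordinate choose a point of D maximizing it, and let ξ be the average of these k points. Then ξ ∈ D ∩ Δ°, and y ≤ kξ for all y ∈ D. By (9), $H(y)\succeq H(\xi)/k$ on D ∩ Δ°. Since J ≤ t on D,
$$|y-y'|_\xi^2\le8k\,J(y,y')\le8kt\qquad(y,y'\in D\cap\Delta^\circ).\tag{11}$$

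*Step 3: dyadic boxes.* For $n\in\{0,1,\dots\}^k$, let $\bar n=\max_in_i$ and
$$Q_n=\{y\in D:\ 2^{-n_i-1}<y_i/(k\xi_i)\le2^{-n_i}\text{ for all }i\}.$$
The boxes with $2^{-\bar n}\ge\delta/k$ cover $\{y\in D:y\ge\delta\xi\}$. Fix a nonempty such box Q and a point b ∈ Q. The set Q is convex, and by (9) all Hessians on it are within a factor 2 of each other. As in (11), its $|\cdot|_b$-diameter is at most $4\sqrt t$.

We claim that Q lies in a slab of $|\cdot|_b$-width at most $8k\,2^{-\bar n/2}\sqrt t$. If $k2^{-\bar n}>1/2$, the diameter bound suffices. Otherwise choose i with $n_i=\bar n$ and put v = ξ − b, so that $v_i\ge\xi_i/2$. Since $b\ge k2^{-\bar n-1}\xi$, (9) and (11) give $|v|_b^2\le16\cdot2^{\bar n}t$. The functional $y\mapsto y_i$ thus has dual norm at least $\xi_i2^{-\bar n/2}/(8\sqrt t)$. It varies by at most $k\xi_i2^{-\bar n}$ on Q, which proves the claim.

A grid aligned with the slab now splits Q into at most
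$$C_k\delta^{-(d-1)/2}\big(1+2^{-\bar n/2}\delta^{-1/2}\big)\le C_k2^{-\bar n/2}\delta^{-d/2}$$
pieces of $|\cdot|_b$-diameter at most $\sqrt{\delta t}$. At most $(\bar n+1)^k$ boxes have a given $\bar n$. The total number of pieces is therefore at most $C_k\delta^{-d/2}$. Choose one point in each nonempty piece.

*Step 4: approximation.* Given μ ∈ D ∩ Δ°, put μ′ = (1 − δ)μ + δξ. Let ν be the chosen point in the piece containing μ′. Then ν ≥ μ′/2 ≥ δξ/2. By (9)–(11),
$$S(\mu,\nu)\le2\delta^2|\mu-\xi|_\nu^2+2|\mu'-\nu|_\nu^2\le(32k+4)\delta t .$$
Replacing δ by δ/(32k + 4) finishes the proof. ∎

### F. Proof of Proposition 3

*Conclusion 1.* Apply Lemma 4 to $D=\{\mu\in\Delta:S(\mu,\pi)\le t\}$. This gives (3) with a = 0 and a constant depending only on k. Assign centers as in Appendix C, using only the shells with t ≤ 2.

The points above these shells have g > 1. For them, apply Lemma 4 with D = Δ and t = 1, which gives error at most δ ≤ δg.

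There are at most CΛ levels between β and 2, and the sum over t < β in (4) is still geometric. Thus $C\Lambda\delta^{-d/2}$ centers give expected error at most 3δβ. The bound on $\mathcal E_M$ follows as before. With δ = 1/6, at most CΛ cells recover information at least β/2. Lemma 2(2) then gives the bound on $\mathcal K_M$.

*Conclusion 2.* Fix a closed ball $B(\pi,\rho_0)\subset\Delta^\circ$. On it, $g(z)\asymp|z|^2$ and $J(\mu,\mu')\ge c|\mu-\mu'|^2$. Put $\rho_j=2^{-j}\rho_0$ and $\omega=C_2\beta$. Let L be the largest integer with $\rho_L^2\ge\omega$, so that L ≍ Λ for small β.

Let F be a finite symmetric subset of the annulus $\{3/4\le|z|\le1\}$. For 1 ≤ j ≤ L, give each point of $\rho_jF$ probability $\omega/(L|F|\rho_j^2)$. These probabilities sum to at most 1, and we place the remaining mass at Z = 0. Then $\mathbb EZ=0$ and $\mathbb E|Z|^2\asymp\omega$. A suitable $C_2$, independent of F, gives β ≤ β(q) ≤ Cβ.

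For u ≤ 1, take F = {e, −e} with |e| = 1. A cell containing only Z = 0 contributes nothing. For any other cell A, let $\rho_j$ be its smallest nonzero radius. Then
$$\mathbb E[|Z|\mathbf 1_A]\le\frac{2\omega}{L\rho_j},\qquad\Pr(A)\ge\frac{\omega}{2L\rho_j^2}.$$
Hence $\Pr(A)|z_A|^2\le8\omega/L$, and Lemma 2(1) gives $\mathcal K_M\le CM\omega/L\le C\beta u$.

For u ≥ 1, take F from Lemma 1(2) with ε = 1/m. Choose an integer $m\le Cu^{1/d}$ such that L|F| ≥ 2M. Distinct points at scales j and j′ are at distance at least $\max\{\rho_j,\rho_{j'}\}/(4m)$. Lemma 2(3) therefore applies with $s_i=c\rho_j^2/m^2$ for the points at scale j. It gives $\mathcal E_M\ge c\omega/m^2\ge c\beta u^{-2/d}$.

In both cases, Lemma 2(4) makes the information exactly β. ∎

### G. Proof of Corollary 1

The upper bounds follow from Propositions 1 and 3(1), after rescaling Φ in the latter case.

For the lower bounds, let $M=N_\Phi(\beta,\delta)$. Then M ≥ 2, and $\mathcal K_M(q)\ge\beta/2$ for every q with β(q) = β. The examples for u ≤ 1 in Propositions 2 and 3 force $u\ge c_1$ for some $c_1\in(0,1]$.

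Now apply the examples for u ≥ 1 with $M'=\lceil M/c_1\rceil$ outputs. For the resulting q,
$$\delta\beta\ge\mathcal E_M(q)\ge\mathcal E_{M'}(q)\ge c\,\beta u^{-2/d}.$$
Hence $u\ge c\,\delta^{-d/2}$, which is the claimed lower bound in both cases. ∎
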